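# The Price of Sharing: Exact Limits on Multitask Nuisance Learning for Orthogonal Treatment-Effect Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

SIRNET (Shi and Lyu, 2026) trains an outcome head and a labeling head through one shared adapter and inserts both into a cross-fitted orthogonal score. We ask how much of the accuracy gained by sharing can be kept if the usual confidence interval is to remain valid. We answer this for all learning algorithms when squared nuisance errors are of order $n^{-1/2}$ or larger. If the two nuisances are affine in one representation, from an arbitrary function class, their precisions can add up to the best precision for that representation and no further. For trainable linear adapters with $\sqrt n\lesssim p=o(n)$ coefficients, we find the exact frontier. Errors $x$ and $y$ times the multitask optimum are compatible with validity if and only if $x,y\ge1$ and $(x-1)(y-1)\ge\varrho^2$, for an explicit alignment coefficient $\varrho$. When $\varrho\ne0$ and $p\gg\sqrt n$, the optimal shared fit has coverage tending to zero, although the unshared fit is valid. Conversely, whenever the effect can be estimated efficiently, adding one constant to each fitted nuisance restores validity. This at most doubles the total squared error, and the factor two is sharp.

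## 1 Introduction

**Background.** When a trial records its outcome for only some participants, a post-treatment surrogate may predict both the outcome and whether it is recorded. The efficient score of Kallus and Mao (2025) uses both predictions. Shi and Lyu (2026) compute them from a common adaptation of a pretrained embedding. Their proposal has two aims: sharing should make the nuisances more accurate, and the orthogonal score should give a valid interval.

Their inference theory needs squared nuisance errors of order $o(n^{-1/2})$. An adapter with $p$ coefficients leaves that regime once $p$ is comparable to $\sqrt n$. Their application adapts 64 to 96 surrogate features using 1,129 participants, so the other regime is a natural one to study.

The interval can remain valid there, because the bias of the score is an inner product of two errors, and large errors can be nearly orthogonal. However, heads that learn from the same information tend to make the same mistakes. This suggests our question: *how accurate can the two heads be simultaneously if their orthogonal score is to give a valid interval?*

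**Contributions.** The obstruction is simple. If two heads estimate the same representation with orthogonal errors, a weighted average of them has the sum of their precisions. That sum cannot exceed the best possible precision. We show that this obstruction gives the complete answer.

First, we characterize the total error attainable by valid learners in an arbitrary model with bounded nuisances. For a fully shared representation we obtain an exact conservation law for precision (Theorems 2 and 3).

Second, we compute the bias that SIRNET's objective produces with a trainable linear adapter (Theorem 4). In a Gaussian example it has a closed form, and no choice of positive loss weights removes it (Proposition 6).

Third, we determine which pairs of errors any valid algorithm can attain in the adapter model, with exact constants (Theorem 5). At full alignment, separately trained adapters already lie on this frontier.

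## 2 Related Work

**Shared representations for causal estimation.** Dragonnet (Shi, Blei and Veitch, 2019) and RieszNet (Chernozhukov et al., 2022) also connect an outcome head and a weighting head to one encoder. Clivio et al. (2026) express the bias caused by a representation as a product of two residuals. Aradillas Fernandez et al. (2026) study cross-fitted inference with fine-tuned representations. We ask what validity requires of the nuisance errors, whatever the training method.

**Correlated nuisance errors.** The closest work is Newey and Robins (2018). They identify the bias from fitting two series estimators on the same observations and remove it with separate samples. Celentano and Montanari (2024) correct for correlated errors in high-dimensional regression. Jiang et al. (2022) analyze the doubly robust estimator with separately fitted high-dimensional nuisances. Cao (2026) shows by simulation that prediction error can rank causal estimators badly.

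McGrath and Mukherjee (2022) prove that, at low smoothness, wavelet nuisance estimators must be tuned away from their prediction-optimal resolution. Their necessity result concerns a specified family of estimators. Our lower bounds cover every algorithm, and our upper bound shows that the unavoidable loss is only a constant factor.

**Limits of estimation.** Higher-order methods reduce bias by changing the score (Robins et al., 2008; Liu et al., 2017; Chernozhukov and Shi, 2026). Gu et al. (2026) study optimal rates for the target given black-box learners. We keep the score fixed and bound the accuracy of its inputs. This is closer in spirit to the plug-in property of Bickel and Ritov (2003). Absorbing a correction into a fitted nuisance is the idea of targeted learning (van der Laan and Rubin, 2006). Our adapter proofs use the tangent-space argument of Chernoff (1954) and a conditional form of the van Trees argument (Gill and Levit, 1995).

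## 3 Setup and Methodology Foundation

### 3.1 Setup

An observation is $O=(X,W,S,R,RY)$. It contains baseline covariates $X$, a binary treatment $W$, a surrogate $S$, and an indicator $R$ that the outcome $Y$ is recorded. Write $Z=(W,X,S)$ and

$$
e(X)=P(W=1\mid X),\qquad r(Z)=P(R=1\mid Z),
$$
$$
q(Z)=E[Y\mid Z,R=1],\qquad \mu(w,X)=E[q(Z)\mid W=w,X].
$$

The function $q$ is called $\tilde\mu$ by Shi and Lyu. Define the weights

$$
\omega=\frac{W}{e(X)}-\frac{1-W}{1-e(X)},\qquad \alpha(Z)=\frac{\omega}{r(Z)}.
$$

The uncentered efficient score is

$$
\varphi=\mu(1,X)-\mu(0,X)+\omega\{q-\mu(W,X)\}+R\alpha(Y-q).\tag{1}
$$

Under the next assumption its mean is the average treatment effect $\tau$. We denote its variance by $V^*$.

The model $\mathcal P_n$ may change with $n$. Unless a prior is specified, all stochastic orders are uniform over $\mathcal P_n$. Positive constants $c,C$ do not depend on $n$.

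**Assumption 1 (Design and moments).** *Treatment is ignorable given $X$, and $e$ is known with $c\le e\le1-c$. The outcome is missing at random given $Z$, with $r>0$. Moreover $P(R=1)\ge c$, $V^*\ge c$ and $E[\alpha^8+q^8+RY^8]\le C$. The function $\mu$ can be estimated consistently in $L^2$ from any fixed fraction of the sample.*

This describes a randomized trial. Because $e$ is known, the marginal head $\hat\mu$ has no effect on the bias, and we use any consistent one.

### 3.2 Methodological Foundation: Validity as Orthogonality of Errors

A *learner* is any map, possibly randomized, from $n$ training observations to functions $(\hat\alpha,\hat q)$. It may estimate $\alpha$ directly or through $\hat r$. It is *consistent* if both errors are $o_P(1)$ in $L^4(P)$.

Let $\langle f,g\rangle=E[Rf(Z)g(Z)]$, with norm $\|\cdot\|$, where fitted functions are held fixed. The learner's *error matrix* is

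$$
G=\begin{pmatrix}\|\hat\alpha-\alpha\|^2&\langle\hat\alpha-\alpha,\hat q-q\rangle\\ \langle\hat\alpha-\alpha,\hat q-q\rangle&\|\hat q-q\|^2\end{pmatrix}.
$$

Let $\hat\tau$ be the mean of the fitted score $\hat\varphi$ over $n'\asymp n$ new observations, and let $\widehat{\rm se}$ be its usual standard error. Fix $z>0$. A learner is *valid* if it is consistent and the coverage of $\hat\tau\pm z\,\widehat{\rm se}$ tends uniformly to the nominal level $\Phi(z)-\Phi(-z)$.

The following is a standard consequence of double robustness.

**Proposition 1 (Coverage).** *Under Assumption 1, a consistent learner satisfies*

$$
\hat\tau=\mathbb P_{n'}\varphi-G_{12}+o_P(n^{-1/2}).\tag{2}
$$

*Its coverage is $E[\Phi(\zeta+z)-\Phi(\zeta-z)]+o(1)$, where $\zeta=G_{12}\sqrt{n'/V^*}$. It is therefore valid if and only if $G_{12}=o_P(n^{-1/2})$.*

Cross-fitting averages (2) over a fixed number of folds. A valid learner thus gives a cross-fitted estimator with asymptotic variance $V^*$.

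## 4 The Price of Validity

This section makes no assumption on the architecture. All proofs are in the Appendix.

### 4.1 Restoring Validity

**Assumption 2 (Efficient estimability).** *For each fixed $\delta\in(0,1)$, some estimator based on $m=\lceil\delta n\rceil$ observations satisfies $\tilde\tau=\mathbb P_m\varphi+o_P(n^{-1/2})$.*

A condition of this kind is unavoidable, since cross-fitting a valid learner produces such an estimator. The estimator $\tilde\tau$ may have any form.

**Theorem 2 (Repair by two constants).** *Let Assumptions 1 and 2 hold, and let $c\le t_n\le C$. Given a consistent learner with error matrix $G$, one can use $o(n)$ further observations to add a constant to each of $\hat\alpha$ and $\hat q$ so that the new learner is valid and its error matrix satisfies*

$$
G'_{11}\le G_{11}+t_n|G_{12}|+o_P(n^{-1/2}),\qquad G'_{22}\le G_{22}+|G_{12}|/t_n+o_P(n^{-1/2}).
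$$

For a fixed $s>0$, we have $2s|G_{12}|\le G_{11}+s^2G_{22}$. Taking $t_n=s$ therefore at most doubles the total error $G_{11}+s^2G_{22}$, up to $o_P(n^{-1/2})$. In particular, validity never requires a slower rate for this total error.

### 4.2 Characterization

Call a sequence $\rho_n$ a *level* if $cn^{-1/2}\le\rho_n\to0$. An unknown function $F$ is *learnable at* $\rho_n$ if some estimator based on $n$ observations has $\|\hat F-F\|^2\le\{1+o_P(1)\}\rho_n$.

**Theorem 3 (Attainable accuracy).** *Let Assumption 1 hold, with $\alpha$ and $q$ uniformly bounded. In each part below, (i) implies (ii). Under Assumption 2, (ii) implies (i) for a learner with $o(n)$ further observations.*

*(a) Fix $s>0$ and a level $\rho_n$.*

- *(i) Some valid learner has $G_{11}+s^2G_{22}\le\{1+o_P(1)\}\rho_n$.*
- *(ii) Both $\alpha+sq$ and $\alpha-sq$ are learnable at $\rho_n$.*

*(b) Suppose $\alpha=\alpha_*+k_1H$ and $q=q_*+k_2H$. Here $\alpha_*,q_*$ are known bounded functions, $k_1,k_2$ are known nonzero constants, and $H$ belongs to an arbitrary class. Fix levels $\rho_{1n}\asymp\rho_{2n}$.*

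- *(i) Some valid learner has $G_{jj}\le\{1+o_P(1)\}k_j^2\rho_{jn}$ for $j=1,2$.*
- *(ii) $H$ is learnable at the level $v_n$ defined by*

$$
\frac1{v_n}=\frac1{\rho_{1n}}+\frac1{\rho_{2n}}.\tag{3}
$$

Equation (3) is the conservation law. Without the validity requirement, both heads can have the full precision $1/v_n$. With it, they must divide that precision between them.

For an example, take $e=1/2$, no baseline covariates, and $S$ uniform on $[0,1]^D$. Let $H=Wg(S)$, $1/r=2+H$ and $q=H$, with standard Gaussian outcome noise. Let $g$ range over a small ball of $W^{k,\infty}$. The optimal squared error is of order $n^{-2k/(2k+D)}$, which is a level when $k/D\le1/2$.

If both heads read one fitted $\hat H$ through their true affine maps, then $G_{12}=2\|\hat H-H\|^2$. Such a fit can be valid only when $k/D>1/2$, the threshold assumed by Shi and Lyu. Yet Liu et al. (2017) estimate a missing-at-random mean efficiently whenever $k/D>1/4$ and the covariate density is bounded above and below. Applied in each arm, their result gives Assumption 2. Thus (3) governs the whole range $1/4<k/D\le1/2$.

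## 5 Shared Linear Adapters

### 5.1 Architecture

Let $\phi=\phi(Z)\in\mathbb R^p$ be frozen features. For $\theta=(\theta_r,\theta_q)\in\mathbb R^{2p}$, define $P_\theta$ by a fixed law of $Z$ together with

$$
r=\operatorname{expit}(\phi^\top\theta_r),\qquad Y\mid Z,R=1\sim N(\phi^\top\theta_q,1).
$$

An architecture is a closed set $\mathcal M\subset\mathbb R^{2p}$ of representable coefficients. Put $\kappa=p/n$.

**Assumption 3 (Regular adapter).** *Assumption 1 holds, together with the following conditions.*

1. *$E\phi\phi^\top\succeq cI$, and $u^\top\phi$ has sub-Gaussian norm at most $C|u|$ for every $u$.*
2. *There are a point $\theta_0$ with $|\theta_0|\le C$ and subspaces $\mathcal T\subset\mathcal T'$ with $\dim\mathcal T'-\dim\mathcal T\le C$ and $\theta_0+\mathcal T\subset\mathcal M$. Each point $\theta$ of either $\mathcal M$ or $\theta_0+\mathcal T'$ lies within $C|\theta-\theta_0|^2$ of the other set.*
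3. *$c\sqrt n\le p=o(n)$, and $\mathcal P_n=\{P_\theta:\theta\in\mathcal M,\ |\theta-\theta_0|\le\kappa^{1/3}\}$.*

The moment conditions of Assumption 1 are automatic here. The neighborhood in condition 3 is much wider than the estimation error $\sqrt\kappa$ and serves to fix the constants.

The main example is a trainable linear adapter from $S\in\mathbb R^D$ to $H\in\mathbb R^d$, followed by trainable affine outcome and labeling-logit heads in each arm. Then $\phi$ consists of $(1,S)$ interacted with the arm indicators. The set $\mathcal M$ requires the $D\times4$ matrix of slopes to have rank at most $d$. Condition 2 holds if the $d$th singular value of this matrix at $\theta_0$ is at least $c$ (Appendix A.6). The space $\mathcal T$ consists of changes to the adapter with the heads held fixed.

### 5.2 Training Objective

The features are frozen and SIRNET detaches its marginalization target, so only its outcome and labeling losses act on $\theta$. After division by the labeling weight $\lambda_R$, their sum is

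$$
\mathcal L(\theta)=\mathbb P_n\ell_{\rm ce}\{R,\operatorname{expit}(\phi^\top\theta_r)\}+\frac{\hat\lambda}2\,\mathbb P_nR(Y-\phi^\top\theta_q)^2,\tag{4}
$$

with $\hat\lambda=2\lambda_Y/(\lambda_R\mathbb P_nR)$. We allow any $\hat\lambda=\lambda+o_P(1)$ with deterministic $\lambda\in[c,C]$. The choice $\hat\lambda=1$ is maximum likelihood.

With all quantities evaluated at $\theta_0$, define

$$
\mathcal I=\begin{pmatrix}E[r(1-r)\phi\phi^\top]&0\\0&E[r\phi\phi^\top]\end{pmatrix},\qquad J=\begin{pmatrix}-\omega\frac{1-r}{r}\phi&0\\0&\phi\end{pmatrix}.
$$

These are the Fisher information and the $2p\times2$ Jacobian of $(\alpha,q)$. Let $\Lambda=\operatorname{diag}(I_p,\lambda I_p)$. Let $\Pi_\lambda$ be the projection onto $\mathcal T$ that is orthogonal for the inner product $\Lambda\mathcal I$. Set

$$
\Gamma(\lambda)=\frac1nE\big[r\,J^\top\Pi_\lambda\mathcal I^{-1}\Pi_\lambda^\top J\big].
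$$

**Theorem 4 (Shared and unshared training).** *Let Assumption 3 hold.*

*(a) With probability tending to one, (4) has a minimizer over $\mathcal M$. Every such minimizer is consistent and has $G=\Gamma(\lambda)+o_P(\kappa)$.*

*(b) The minimizer over all of $\mathbb R^{2p}$, which shares nothing, is valid.*

The shared fit has bias $-\Gamma_{12}(\lambda)+o_P(\kappa)$. The leading term is the same in every fold, so neither cross-fitting nor averaging over repeated splits reduces it.

### 5.3 Theoretical Guarantees

Write $\Gamma=\Gamma(1)$. A learner *attains* $(x,y)$ if

$$
G_{11}\le\{x+o_P(1)\}\Gamma_{11},\qquad G_{22}\le\{y+o_P(1)\}\Gamma_{22}.
$$

By Theorem 4, shared maximum likelihood attains $(1,1)$.

**Theorem 5 (Exact frontier).** *Let Assumption 3 hold. Suppose $\Gamma_{11},\Gamma_{22}\ge c\kappa$ and $\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}\to\varrho$.*

*(a) There is a prior on $\mathcal P_n$ under which every learner satisfies*

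$$
u^\top Gu\ge u^\top\Gamma u-o_P(\kappa)
$$

*for every bounded deterministic sequence $u\in\mathbb R^2$.*

*(b) A valid learner attaining $(x,y)$ exists if and only if*

$$
x\ge1,\qquad y\ge1,\qquad (x-1)(y-1)\ge\varrho^2.\tag{5}
$$

*(c) Suppose $p/\sqrt n\to\infty$. If a consistent learner attains a pair violating (5), its worst-case coverage tends to zero, with or without cross-fitting.*

In particular, if both heads are to have the same relative error, the smallest valid value is $1+|\varrho|$.

### 5.4 A Closed-Form Example

Let $e$ be constant and let $S\mid W=w\sim N(m_w,I_D)$, with $|m_w|\le C$. Take a scalar adapter $H=\beta^\top S$ with $c\le|\beta|\le C$. Up to fixed arm-specific intercepts, let $\operatorname{logit}r=a_WH$ and $q=b_WH$. The slope pairs $(a_0,a_1)$ and $(b_0,b_1)$ are fixed and nonzero. Both the adapter and the heads are trained. If the heads are instead held at their true values, $\beta=0$ is also allowed.

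The two tasks carry information $i_r=E[a_W^2r(1-r)]$ and $i_q=E[b_W^2r]$ about the adapter. Put

$$
\xi_\lambda=\frac{i_r+\lambda^2i_q}{(i_r+\lambda i_q)^2},\qquad j=\Big(-\omega a_W\frac{1-r}r,\ b_W\Big)^\top.
$$

**Proposition 6 (Sharing bias).** *If $c\sqrt n\le D=o(n)$, then $\Gamma(\lambda)=(D/n)\,\xi_\lambda E[r\,jj^\top]+O(1/n)$. The bias of the shared fit is*

$$
\frac Dn\,\xi_\lambda\big\{a_1b_1P(R=0\mid W=1)-a_0b_0P(R=0\mid W=0)\big\}+o_P(D/n).\tag{6}
$$

*Training one adapter for each of the two tasks gives relative errors $x=1+i_q/i_r$ and $y=1+i_r/i_q$, up to $o_P(1)$.*

Expression (6) is residual selection bias from adjusting for a noisy measurement of $H$. By Cauchy–Schwarz, $\xi_\lambda\ge1/(i_r+i_q)$, so reweighting the losses cannot remove it.

The coefficient $\varrho$ is the limiting cosine between the two coordinates of $j$ in the inner product $\langle\cdot,\cdot\rangle$. Both extremes occur. If the arms have the same heads and the same surrogate distribution, then $\varrho=0$ and validity is free to leading order.

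If instead $a_0=b_0=0$, then $|\varrho|$ tends to one as $|\beta|\to0$, and equals one for fixed heads at $\beta=0$. Separate adapters always have $(x-1)(y-1)=1$. Thus at $|\varrho|=1$, *no valid learner improves either error of separate training without worsening the other.* At that point (5) also forces $x+y\ge4$, whereas the shared fit has $x+y=2$. The factor two following Theorem 2 is therefore sharp.

## 6 Discussion

**Summary.** Outside the product-rate regime, an orthogonal score needs orthogonal errors. This limits how much information two aligned heads can use in common, and (3) and (5) give the limit exactly. The proofs for Sections 3 and 4 also apply with no missing outcomes, no surrogate and an unknown treatment propensity, using the ordinary doubly robust score with $\alpha=\omega$ and $q=\mu$. That is the setting of Dragonnet.

**Future directions.** In the main ablation of Shi and Lyu, the shared network has smaller variance but larger bias than separate networks: $-0.069$ against $-0.032$, and $-0.079$ against $0.001$. This agrees qualitatively with our mechanism but does not test it. Their networks fall outside Assumption 3, and their experiment at $n=8000$ orders the biases the other way. An experiment varying $D/\sqrt n$ would be informative. A frontier for all four nuisances, with $e$ also learned, remains open.

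**Limitations.** Our lower bounds concern the unmodified score (1). They do not prevent an analyst from keeping the shared fit and subtracting a bias estimate. The repair in Theorem 2 needs an auxiliary efficient estimator and serves mainly to prove sharpness. The constants in Section 5 assume linear adapters and Gaussian outcome noise. All results are asymptotic.

## Appendix A: Technical Results and Proofs

### A.1 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The terms of $\hat\varphi$ involving $\hat\mu$ have mean zero because $e$ is correct. Also $E[R\alpha f]=E[\omega f]$ for functions $f$ of $Z$. Conditionally on the training data,

$$
E\hat\varphi-\tau=E[\omega(\hat q-q)]-E[R\hat\alpha(\hat q-q)]=-G_{12}.
$$

Hölder's inequality and consistency give $E(\hat\varphi-\varphi)^2=o_P(1)$. Conditional Chebyshev then gives (2).

The fourth moment of $\varphi$ is bounded. Hence $n'\widehat{\rm se}^2/V^*\to1$ in probability, and the Berry–Esseen theorem applies uniformly to $\mathbb P_{n'}\varphi$. This average is independent of $G_{12}$, which gives the coverage formula. The function $\Phi(\zeta+z)-\Phi(\zeta-z)$ is strictly decreasing in $|\zeta|$. Its expectation therefore tends to its value at zero exactly when $\zeta=o_P(1)$. ∎

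*Proof of Theorem 2.* Let $\pi=P(R=1)$, and let

$$
\nu=\pi^{-1}\big(\langle\hat\alpha-\alpha,1\rangle,\ \langle\hat q-q,1\rangle\big)^\top
$$

be the vector of mean errors. Adding constants that change $\nu$ to $\nu'$ leaves the centered errors unchanged. It therefore changes $G$ to

$$
G'=G+\pi(\nu'\nu'^\top-\nu\nu^\top).\tag{7}
$$

Fix $\delta$ and take $m=\lceil\delta n\rceil$ further observations. From them compute

$$
\hat\nu=\frac{\big(\mathbb P_mR\hat\alpha,\ \mathbb P_mR(\hat q-Y)\big)^\top}{\mathbb P_mR},\qquad \hat g=\frac{\tilde\tau-\mathbb P_m\hat\varphi}{\mathbb P_mR}.
$$

Since $E[R\alpha]=E\omega=0$, we have $\hat\nu=\nu+O_P(n^{-1/2})$. By (2) and Assumption 2, the term $\mathbb P_m\varphi$ cancels in the numerator of $\hat g$. As $G_{12}=o_P(1)$, it follows that

$$
\pi\hat g=G_{12}+o_P(n^{-1/2}).\tag{8}
$$

With the convention $0/0=0$, define

$$
\sigma_1=(\hat\nu_1^2+t_n|\hat g|)^{1/2},\qquad \sigma_2=\frac{\hat\nu_1\hat\nu_2-\hat g}{\sigma_1}.
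$$

Cauchy–Schwarz gives $\sigma_2^2\le\hat\nu_2^2+|\hat g|/t_n$. Add the constants $\sigma-\hat\nu$ to $(\hat\alpha,\hat q)$. Then $\nu'=\sigma+O_P(n^{-1/2})$.

The vectors $\nu,\hat\nu,\sigma$ are all $o_P(1)$. Hence the new learner is consistent, and (7) becomes

$$
G'=G+\pi(\sigma\sigma^\top-\hat\nu\hat\nu^\top)+o_P(n^{-1/2}).
$$

By (8), the diagonal entries satisfy the stated bounds and $G'_{12}=o_P(n^{-1/2})$. These conclusions hold uniformly over $\mathcal P_n$ for each fixed $\delta$. A diagonal argument gives a sequence $\delta_n\to0$ along which they still hold. Proposition 1 gives validity. ∎

### A.2 Proof of Theorem 3

*(a)* For any learner,

$$
\|(\hat\alpha\pm s\hat q)-(\alpha\pm sq)\|^2=G_{11}+s^2G_{22}\pm2sG_{12}.\tag{9}
$$

A valid learner has $G_{12}=o_P(n^{-1/2})=o_P(\rho_n)$, so (i) implies (ii).

Conversely, clip the estimators of $\alpha\pm sq$ to a bounded interval containing their targets. This cannot increase their errors. Solve the two linear equations for $(\hat\alpha,\hat q)$. Boundedness of $\alpha$ implies $r\ge c$, so this bounded learner is consistent. By (9),

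$$
G_{11}+s^2G_{22}+2s|G_{12}|\le\{1+o_P(1)\}\rho_n.
$$

Theorem 2 with $t_n=s$ now gives (i).

*(b)* Given (i), set $\hat H_1=(\hat\alpha-\alpha_*)/k_1$ and $\hat H_2=(\hat q-q_*)/k_2$. Let

$$
\hat H=\frac{v_n}{\rho_{1n}}\hat H_1+\frac{v_n}{\rho_{2n}}\hat H_2.
$$

The weights sum to one. The cross term in $\|\hat H-H\|^2$ is $o_P(v_n)$ by validity. The other two terms sum to at most

$$
\{1+o_P(1)\}v_n^2(1/\rho_{1n}+1/\rho_{2n})=\{1+o_P(1)\}v_n.
$$

Conversely, insert a clipped estimator $\hat H$ into both affine heads. This learner is consistent, and $G_{ij}=k_ik_j\|\hat H-H\|^2$. Apply Theorem 2 with $t_n=|k_1/k_2|\rho_{1n}/\rho_{2n}$. The identities $v_n(1+\rho_{1n}/\rho_{2n})=\rho_{1n}$ and $v_n(1+\rho_{2n}/\rho_{1n})=\rho_{2n}$ give (i). ∎

### A.3 A Technical Lemma

We use two published facts.

- For i.i.d. vectors $\chi_i\in\mathbb R^p$ with bounded sub-Gaussian norm and $p\le n$, one has $E\|\mathbb P_n\chi\chi^\top-E\chi\chi^\top\|_{\rm op}\le C\sqrt{p/n}$ (Vershynin, 2012, Remark 5.40).
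- Under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq aI$, every $K$-Lipschitz function has variance at most $K^2/a$ (Brascamp and Lieb, 1976).

Write $F_\theta=(\alpha_\theta,q_\theta)^\top$ and

$$
\mathcal I_n(\theta)=\operatorname{diag}\{\mathbb P_nr_\theta(1-r_\theta)\phi\phi^\top,\ \mathbb P_nR\phi\phi^\top\}.
$$

Let $U=\mathbb P_n\big((R-r_\theta)\phi,\ R(Y-q_\theta)\phi\big)\in\mathbb R^{2p}$ be the mean likelihood score at the true $\theta$.

**Lemma 7 (Local expansions).** *Let Assumption 3 hold.*

*(i) The eigenvalues of $\mathcal I$ lie in $[c,C]$. For every $\theta\in\mathbb R^{2p}$,*

$$
E_\theta\|\mathcal I_n(\theta)-\mathcal I\|_{\rm op}\le C(\sqrt\kappa+|\theta-\theta_0|).
$$

*(ii) We have $\|J^\top h\|_{L^4}\le C|h|$ and $\|r_\theta-r_{\theta_0}\|_{L^2}\le C|\theta-\theta_0|$. For bounded $\theta$ and $h$,*

$$
\|F_{\theta+h}-F_\theta-J^\top h\|_{L^4}\le C|h|(|h|+|\theta-\theta_0|).
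$$

*(iii) Under $P_\theta\in\mathcal P_n$, for each fixed $L$ and uniformly over $|h|\le L\sqrt\kappa$,*

$$
\mathcal L(\theta+h)-\mathcal L(\theta)=-h^\top\Lambda U+\tfrac12h^\top\Lambda\mathcal Ih+o_P(\kappa).
$$

*Proof.* For bounded $\theta$, sub-Gaussianity bounds every fixed moment of $\exp|\phi^\top\theta_r|$. For a unit vector $u$, Cauchy–Schwarz therefore gives

$$
c^2\le\{E(u^\top\phi)^2\}^2\le E[r(1-r)(u^\top\phi)^2]\;E\Big[\frac{(u^\top\phi)^2}{r(1-r)}\Big]\le C\,E[r(1-r)(u^\top\phi)^2].
$$

This bounds both blocks of $\mathcal I$ below. The upper bound is immediate. Both $r_\theta$ and $r_\theta(1-r_\theta)$ are 1-Lipschitz in $\phi^\top\theta_r$, so $\|E_\theta\mathcal I_n(\theta)-\mathcal I\|_{\rm op}\le C|\theta-\theta_0|$. The covariance bound, applied to $\{r_\theta(1-r_\theta)\}^{1/2}\phi$ and $R\phi$, completes (i).

Part (ii) follows from Taylor's theorem for $\alpha_\theta=\omega\{1+\exp(-\phi^\top\theta_r)\}$, Hölder's inequality and the same moment bounds.

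For (iii), note that $|U|=O_P(\sqrt\kappa)$. By (i) and $\hat\lambda=\lambda+o_P(1)$, it remains to bound the second-order Taylor remainder of the logistic loss. Write $h_r=\eta u$, with $\eta=L\sqrt\kappa$ and $|u|\le1$. For any $M>0$, the remainder at one observation is at most

$$
\min\{|\phi^\top h_r|^3,|\phi^\top h_r|^2\}\le\eta^2\{8M^3\eta+4(|\phi^\top u|-M)_+^2\}.
$$

The map $u\mapsto\{\mathbb P_n(|\phi^\top u|-M)_+^2\}^{1/2}$ has Lipschitz constant $\|\mathbb P_n\phi\phi^\top\|_{\rm op}^{1/2}=O_P(1)$. A net of the unit ball with fixed mesh has $e^{O(p)}$ points. Since $p=o(n)$, Bernstein's inequality shows that the empirical means converge to their expectations uniformly on the net. These expectations tend to zero as $M\to\infty$, uniformly in $u$ and $n$. Let $n\to\infty$, then let the mesh tend to zero and $M\to\infty$. The mean remainder is $o_P(\kappa)$. ∎

### A.4 Proof of Theorem 4

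*(a)* By Lemma 7, with probability arbitrarily close to one for large $L$, we have $\mathcal L(\theta+h)>\mathcal L(\theta)$ on the sphere $|h|=L\sqrt\kappa$. Convexity of $\mathcal L$ extends this inequality outside the sphere. Since $\mathcal M$ is closed and contains $\theta$, a minimizer $\hat\theta$ exists and $\hat h=\hat\theta-\theta=O_P(\sqrt\kappa)$. Consistency follows from Lemma 7(ii).

Let

$$
Q(h)=\tfrac12(h-\mathcal I^{-1}U)^\top\Lambda\mathcal I(h-\mathcal I^{-1}U).
$$

Its minimizer over $\mathcal T'$ is $h^*=\Pi'_\lambda\mathcal I^{-1}U$, where $\Pi'_\lambda$ is the $\Lambda\mathcal I$-orthogonal projection onto $\mathcal T'$.

The points $\theta$, $\hat\theta$ and $\theta+h^*$ lie within $O_P(\kappa^{1/3})$ of $\theta_0$. By condition 2 of Assumption 3, $\hat h$ is within $O_P(\kappa^{2/3})$ of some $h'\in\mathcal T'$. Likewise $\theta+h^*$ is within $O_P(\kappa^{2/3})$ of $\mathcal M$. Because $\kappa^{2/3}=o(\sqrt\kappa)$, optimality of $\hat\theta$ and Lemma 7(iii) give $Q(h')\le Q(h^*)+o_P(\kappa)$. Pythagoras' theorem gives $|h'-h^*|=o_P(\sqrt\kappa)$.

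The matrix $\Pi'_\lambda-\Pi_\lambda$ has bounded rank and norm, so it maps $\mathcal I^{-1}U$ to a vector of size $O_P(n^{-1/2})$. Thus

$$
\hat h=\Pi_\lambda\mathcal I^{-1}U+o_P(\sqrt\kappa).
$$

Let $J_1,J_2$ be the columns of $J$. By Lemma 7(ii),

$$
G_{ij}=U^\top NU+o_P(\kappa),\qquad N=\mathcal I^{-1}\Pi_\lambda^\top E[r_{\theta_0}J_iJ_j^\top]\Pi_\lambda\mathcal I^{-1},
$$

and $\|N\|_{\rm op}\le C$. The summands of $U$ are independent and centered. Their covariance is $\mathcal I+o(1)$ in operator norm, and their norms have fourth moment $O(p^2)$. Hence

$$
E[U^\top NU]=\operatorname{tr}(N\mathcal I)/n+o(\kappa)=\Gamma_{ij}(\lambda)+o(\kappa).
$$

Separating terms with equal and unequal observation indices gives

$$
\operatorname{Var}(U^\top NU)\le C(p^2/n^3+p/n^2)=o(\kappa^2).
$$

This proves (a).

*(b)* Consistency follows from the first paragraph of (a). Without sharing, $\hat\alpha$ depends only on $(Z_i,R_i)_{i\le n}$. Conditionally on these variables,

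$$
\hat\theta_q-\theta_q\sim N\big(0,(n\,\mathbb P_nR\phi\phi^\top)^{-1}\big).
$$

By Lemma 7(i), this covariance exists and has norm at most $C/n$ with probability tending to one. Now $G_{12}=g^\top(\hat\theta_q-\theta_q)$, where $g=E[R(\hat\alpha-\alpha)\phi]$ satisfies $|g|\le C\|\hat\alpha-\alpha\|=o_P(1)$. Therefore $G_{12}=o_P(n^{-1/2})$. ∎

The same proof applies to any fixed fraction of the sample. Two-fold cross-fitting of the unshared learner on $\lceil\delta n\rceil$ observations therefore verifies Assumption 2 in this model.

### A.5 Proof of Theorem 5

*(a) The prior.* Let $B$ have orthonormal columns spanning $\mathcal T$. Put

$$
L=\min\{\kappa^{-1/10},\log p\},\qquad \eta=2\sqrt{L\kappa},
$$

and draw $\theta=\theta_0+B\gamma$ with $\gamma\sim N(0,(L/n)I)$. Then $L\to\infty$, $\eta=o(\kappa^{1/3})$ and $\eta^{5/2}=o(\kappa)$. Also $|\gamma|\le\eta$ with probability tending to one. Conditioning on this event gives a prior on $\mathcal P_n$ and changes all probabilities by $o(1)$. It suffices to work with the unconditioned prior.

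*Posterior covariance.* Let $\mathcal D$ contain the training data and the learner's randomization. The posterior density of $\gamma$ is proportional to $e^{-\Psi}$, where

$$
\nabla^2\Psi=n\{B^\top\mathcal I_n(\theta)B+L^{-1}I\}.
$$

By Lemma 7(i), $E\|\mathcal I_n(\theta)-\mathcal I\|_{\rm op}\to0$ under the joint law of $(\theta,\mathcal D)$. Hence $E[\nabla^2\Psi\mid\mathcal D]=n\{B^\top\mathcal IB+o_P(1)\}$ in operator norm.

Integration by parts, justified by the Gaussian tails, gives

$$
\operatorname{Cov}(\gamma,\nabla\Psi\mid\mathcal D)=I,\qquad \operatorname{Cov}(\nabla\Psi\mid\mathcal D)=E[\nabla^2\Psi\mid\mathcal D].
$$

The matrix Cauchy–Schwarz inequality then gives $\operatorname{Cov}(\gamma\mid\mathcal D)\succeq E[\nabla^2\Psi\mid\mathcal D]^{-1}$. Since $B(B^\top\mathcal IB)^{-1}B^\top=\Pi_1\mathcal I^{-1}\Pi_1^\top$, we obtain

$$
\operatorname{Cov}(\theta\mid\mathcal D)\succeq\frac{1-o_P(1)}n\,\Pi_1\mathcal I^{-1}\Pi_1^\top.\tag{10}
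$$

*Reduction to a linear target.* Let $\|\cdot\|_0$ denote the norm $\|\cdot\|$ under $P_{\theta_0}$, and put $f=u^\top(F_\theta-F_{\theta_0})$. Let $\bar f$ and $\hat f$ be the results of clipping $f$ and $u_1\hat\alpha+u_2\hat q-u^\top F_{\theta_0}$ to $[-\eta^{3/4},\eta^{3/4}]$. On the event $|\gamma|\le\eta$, Lemma 7(ii) gives

$$
\|\hat f-\bar f\|_0^2\le u^\top Gu+4\eta^{3/2}E|r_\theta-r_{\theta_0}|\le u^\top Gu+C\eta^{5/2},
$$
$$
\|\bar f-f\|_0^2\le\eta^{-3/2}Ef^4\le C\eta^{5/2},\qquad \|f-u^\top J^\top B\gamma\|_0\le C\eta^2.
$$

Define $A(\gamma)=\|\hat f-u^\top J^\top B\gamma\|_0$. The three bounds show that

$$
A(\gamma)\le(u^\top Gu)^{1/2}+o_P(\sqrt\kappa).\tag{11}
$$

*Concentration.* The function $\hat f$ is determined by $\mathcal D$. Apply the bias–variance decomposition at each value of $Z$ and use (10) to get

$$
E[A^2\mid\mathcal D]\ge u^\top\Gamma u-o_P(\kappa).
$$

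The map $A$ is $C$-Lipschitz in $\gamma$, and $\nabla^2\Psi\succeq(n/L)I$. The Brascamp–Lieb inequality gives $\operatorname{Var}(A\mid\mathcal D)\le CL/n=o(\kappa)$. Hence $A\ge(u^\top\Gamma u)^{1/2}-o_P(\sqrt\kappa)$. Together with (11) and $\Gamma=O(\kappa)$, this proves (a).

*Necessity in (b), and (c).* Suppose a consistent learner attains $(x,y)$. For fixed $v\in\mathbb R^2$, apply (a) with $u_i=v_i\sqrt{\kappa/\Gamma_{ii}}$. Under the prior,

$$
\frac{2v_1v_2G_{12}}{\sqrt{\Gamma_{11}\Gamma_{22}}}\ge-v^\top\begin{pmatrix}x-1&-\varrho\\-\varrho&y-1\end{pmatrix}v-o_P(1).
$$

The displayed matrix is positive semidefinite exactly when (5) holds. If (5) fails, choose $v$ so that the quadratic form is negative. Then, with probability tending to one, $G_{12}$ has a fixed sign and $|G_{12}|\ge c\kappa$.

Since $\kappa\ge cn^{-1/2}$, Proposition 1 shows that the learner is not valid. If $p/\sqrt n\to\infty$, the bias dominates the standard error. The coverage averaged over the prior then tends to zero, and so does the worst-case coverage. The sign of the bias is the same in every fold, so this also holds after cross-fitting.

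*Sufficiency in (b).* Fix $\delta$ and reserve $\lceil\delta n\rceil$ observations. Fit shared maximum likelihood on the rest. By Theorem 4, its error matrix is $\Gamma/(1-\delta)+o_P(\kappa)$. Apply the construction in the proof of Theorem 2 to the reserved observations, for which Assumption 2 was verified above.

If $\varrho\ne0$, then $x>1$, and we take $t_n=(x-1)\Gamma_{11}/|\Gamma_{12}|$. The repaired learner is valid and attains

$$
\frac1{1-\delta}\Big(x,\ 1+\frac{\varrho^2}{x-1}\Big).
$$

By (5), $1+\varrho^2/(x-1)\le y$. If $\varrho=0$, take $t_n=1$, which attains $(1,1)/(1-\delta)$. Letting $\delta\to0$ slowly completes the proof. ∎

### A.6 The Rank Constraint and Proof of Proposition 6

*The rank constraint.* In its singular-vector coordinates, the slope matrix at $\theta_0$ has block form $\left(\begin{smallmatrix}\Delta&0\\0&0\end{smallmatrix}\right)$, where $\Delta$ is $d\times d$ with singular values at least $c$. A perturbation $K$ of norm at most $c/2$ keeps the rank at most $d$ exactly when

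$$
K_{22}=K_{21}(\Delta+K_{11})^{-1}K_{12}.
$$

Take $\mathcal T'=\{K_{22}=0\}$ with free intercepts, and $\mathcal T=\{K_{12}=0,\ K_{22}=0\}$ with fixed intercepts. Their dimensions differ by $d(4-d)+4$. The displayed equation proves both distance bounds near $\theta_0$. Away from $\theta_0$, they hold because $\theta_0$ belongs to both sets. The argument applies blockwise when each task has its own adapter. With fixed heads, $\mathcal M$ is affine and one takes $\mathcal T'=\mathcal T$.

*Proof of Proposition 6.* Parametrize $\mathcal T$ by the change $\gamma$ in $\beta$. The corresponding first-order change in $(\alpha,q)^\top$ is $j\,S^\top\gamma$. Put

$$
I_r=E[a_W^2r(1-r)SS^\top],\qquad I_q=E[b_W^2rSS^\top].
$$

Substituting the formula for the projection $\Pi_\lambda$ gives

$$
\Gamma(\lambda)=\frac1nE[r\,jj^\top\,S^\top\Xi S],\qquad \Xi=(I_r+\lambda I_q)^{-1}(I_r+\lambda^2I_q)(I_r+\lambda I_q)^{-1}.
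$$

Let $\mathcal S=\operatorname{span}(\beta,m_0,m_1)$. The component of $S$ in $\mathcal S^\perp$ is standard Gaussian and independent of $W$ and of the component in $\mathcal S$. Thus $I_r$ and $I_q$ preserve both subspaces and act on $\mathcal S^\perp$ as the scalars $i_r$ and $i_q$. Consequently $\Xi$ acts there as $\xi_\lambda$.

Since $\dim\mathcal S\le3$ and $\|\Xi\|_{\rm op}\le C$, the formula for $\Gamma(\lambda)$ follows. Its off-diagonal entry is $-(D/n)\xi_\lambda E[\omega a_Wb_W(1-r)]+O(1/n)$. Theorem 4 and (2) then give (6).

With one adapter per task, the same calculation replaces $\Xi$ by $I_r^{-1}$ in the first diagonal entry and by $I_q^{-1}$ in the second. Dividing the scalars $1/i_r$ and $1/i_q$ by $\xi_1=1/(i_r+i_q)$ gives the stated values of $x$ and $y$. ∎
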